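\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathrm{ci}}
\newcommand{\rci}{\mathrm{rci}}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vtx}{\operatorname{vert}}
\newcommand{\one}{\bm 1}

\begin{document}

\title{A Short Proof of the Exact Solution of\\ Polytopic Stackelberg Set Games via Facet Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Stackelberg set game of Athanasopoulos, Laverty, Provan and
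Zhu, in which a defender picks a safe set for a linear system and an
attacker replies with a set of additive attacks. For compact polytopic
data and fixed facet normals, they showed that one linear programme (LP)
per defender validity region solves the game, under both controlled and
robust controlled invariance. We give a shorter proof of this theorem,
with the same assumptions and the same LPs. Each attack set is represented
by the loads it places on the facets of the safe set. The game and the LP
then become two inclusions into one convex set, common to both information
patterns and all attacker regions, and a convex hull leads from one
inclusion to the other. Concavity of the margin and the regional games of
the original proof are not needed. The argument also gives equivalent LPs,
never larger than the original ones, that are defined without attacker
regions.
\end{abstract}

\section{Introduction}

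An invariant set certifies that a constrained system can be kept safe
against a given range of perturbations \cite{Blanchini1999}. When the
perturbations are deliberate, that range may itself be chosen by an
opponent. Athanasopoulos, Laverty, Provan and Zhu \cite{ALPZ} model this as
a game in which the defender first fixes the offsets of a polytopic safe
set, the attacker then fixes those of a polytopic attack set, and the
payoff is a signed invariance margin. Their main theorem
\cite[Thm.~3.9]{ALPZ} states that, for linear dynamics and compact
polytopic data, the value of the game is the largest of finitely many
explicit LP values. Its proof passes through vertex certificates at fixed
parameters, concavity of the margin in the attack parameter, an LP for each
regional game, and the assembly of these LPs.

The tools we use are standard. Testing controlled invariance at vertices
goes back to Gutman and Cwikel \cite{GutmanCwikel1986}, and has a
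counterpart in adjustable robust optimisation with fixed recourse
\cite{BenTal2004}. Accounting for an unobserved disturbance through its
support function is classical \cite{KolmanovskyGilbert1998}; it is combined
with parameterised vertices in \cite{Villanueva2024}. Componentwise
domination of uncertainty sets is used in
\cite{BenTalHousniGoyal,Bertsimas2023}. Validity regions come from the
theory of parameterised polyhedra \cite{LoechnerWilde1997}, and the
property of attack sets behind our only lemma is an instance of parametric
convexity \cite{SchaichCannon2015}.

Our contribution is a direct proof of the theorem from these tools. A
disturbance and an attack affect the invariance inequalities only through a
vector with one entry per facet, which we call their \emph{load}. A
controller that observes the realisation must compensate its load, and one
that does not must compensate the componentwise maximum of all loads in the
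chosen set. In either case the controller faces a single, known vector.
Hence the attacker in effect selects a point from a fixed set of loads, and
a vertex test settles the game.

This has three consequences. First, the two information patterns differ
only in their load sets, so one argument covers both. Second, the reduction
to finitely many attacks becomes a one line statement about the attack
template, involving no states, inputs or optimal values; it replaces the
concavity analysis that is the key step in \cite{ALPZ}. Third, the attacker
regions serve only to list generators of the load set, and can be removed
from the formulation.

\section{Preliminaries and setting}

\emph{Notation:} Inequalities and maxima of vectors are taken entry by
entry, $C_i$ is the $i$th row of $C$, and $\one=(1,\ldots,1)^\top$. We write
$\vtx(\cdot)$ for the vertices of a polyhedron and
$Y^\downarrow:=\{z:z\leq y\text{ for some }y\in Y\}$.

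The setting is that of \cite{ALPZ}. The system is
\begin{equation}
 x^+=Ax+Bu+c+Ed+\delta,
 \label{eq:system}
\end{equation}
with state $x\in\R^n$, input $u\in U=\{u:F_uu\leq g_u\}$, disturbance
$d\in D=\conv\{d_1,\ldots,d_{N_D}\}$ and attack $\delta\in\R^n$. The players
choose from the templates
\begin{align*}
 S(b)&:=\{x:Cx\leq b\}, && b\in\mathcal B\subseteq\R^p,\\
 \Delta(\rho)&:=\{\delta:C_\Delta\delta\leq\rho\},
 &&\rho\in\mathcal R\subseteq\R^{p_\Delta}.
\end{align*}

\begin{assumption}\label{ass:polytopes}
Each of $\mathcal B$, $\mathcal R$, $U$, $D$, and each $S(b)$ and
$\Delta(\rho)$ with $b\in\mathcal B$, $\rho\in\mathcal R$, is a nonempty
compact polytope.
\end{assumption}

Under this assumption there are finite covers
$\mathcal B=\bigcup_{j\in\mathcal J}\mathcal B_j$ and
$\mathcal R=\bigcup_{h\in\mathcal H}\mathcal R_h$ by nonempty polytopes,
called \emph{validity regions}, and affine maps $v_r^j$, $w_s^h$ such that
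\cite{LoechnerWilde1997}
\begin{align}
 S(b)&=\conv\{v_r^j(b):1\leq r\leq q_j\},
 && b\in\mathcal B_j,\label{eq:Svertices}\\
 \Delta(\rho)&=\conv\{w_s^h(\rho):1\leq s\leq q_{\Delta,h}\},
 && \rho\in\mathcal R_h.\label{eq:Dvertices}
\end{align}
As in \cite{ALPZ}, such a decomposition is part of the data from which the
LPs are written. We fix any one, with overlaps allowed, and put
$\vtx(\mathcal R_h)=\{\rho^{h,1},\ldots,\rho^{h,K_h}\}$ and
$w_s^{h,k}:=w_s^h(\rho^{h,k})$.

\begin{definition}\label{def:margin}
For $\nu\in\{\cI,\rci\}$, the \emph{signed margin}
$\varepsilon_\nu(b,\rho)$ is the largest $t\in\R$ for which
$Cx^+\leq b-t\one$ holds under the quantifiers
\begin{align*}
 \cI:&\quad \forall x\in S(b),\ \forall d\in D,\
 \forall\delta\in\Delta(\rho),\ \exists u\in U,\\
 \rci:&\quad \forall x\in S(b),\ \exists u\in U,\
 \forall d\in D,\ \forall\delta\in\Delta(\rho).
\end{align*}
\end{definition}

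At $t=0$ these conditions are controlled and robust controlled invariance
of $S(b)$. Each weakens as $t$ decreases, holds for very negative $t$ and
fails for very large $t$ because $x^+$ is bounded, and passes to limits in
$t$ because $U$ is compact. Thus the margin is well defined, and the
condition holds at $t$ exactly when $t\leq\varepsilon_\nu(b,\rho)$. The
normalisation of the rows of $C$ in \cite{ALPZ} is allowed but not needed.

\section{Main result}

We first introduce the loads and show that finitely many of them suffice.
We then state the LPs and the game, and prove that their values agree.

The \emph{load} of a realisation $(d,\delta)$ is $C(Ed+\delta)\in\R^p$. With
$\sigma(\rho):=\max_{d\in D,\,\delta\in\Delta(\rho)}C(Ed+\delta)$, the load
sets of the two patterns are
\begin{equation*}
 Z_{\cI}(\rho):=C\bigl(ED+\Delta(\rho)\bigr),\qquad
 Z_{\rci}(\rho):=\{\sigma(\rho)\}.
\end{equation*}
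For $\rho\in\mathcal R_h$, \eqref{eq:Dvertices} expresses both through the
affine maps $z_{l,s}^h(\rho):=C(Ed_l+w_s^h(\rho))$, namely
\begin{equation}
 Z_{\cI}(\rho)=\conv\{z_{l,s}^h(\rho)\}_{l,s},\quad
 \sigma(\rho)=\max_{l,s}z_{l,s}^h(\rho).
 \label{eq:loads}
\end{equation}
The loads that will appear in the LPs form the finite sets
\begin{equation*}
 Y_{\cI}:=\{z_{l,s}^h(\rho^{h,k})\}_{h,k,l,s},\qquad
 Y_{\rci}:=\{\sigma(\rho^{h,k})\}_{h,k}.
\end{equation*}

\begin{lemma}[Finitely many loads suffice]\label{lem:loads}
For every $\rho\in\mathcal R$ and $\nu\in\{\cI,\rci\}$,
$Z_\nu(\rho)\subseteq(\conv Y_\nu)^\downarrow$.
\end{lemma}

\begin{proof}
Choose $h$ with $\rho\in\mathcal R_h$ and write $\rho$ as a convex
combination $\sum_k\theta_k\rho^{h,k}$. For all $l,s$,
\begin{equation*}
 z_{l,s}^h(\rho)=\sum_k\theta_kz_{l,s}^h(\rho^{h,k})
 \leq\sum_k\theta_k\sigma(\rho^{h,k}).
\end{equation*}
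By \eqref{eq:loads}, the equality gives the claim for $\cI$ and the
inequality gives it for $\rci$.
\end{proof}

For $j\in\mathcal J$, the LPs of \cite[(19)--(20)]{ALPZ} are
\begin{equation}\label{eq:ci-LP}
\begin{aligned}
 &V_{\cI,j}^\star:=\max\ t\quad\st\quad
 b\in\mathcal B_j,\quad u_{r,l,s,h,k}\in U,\\
 &C\bigl(Av_r^j(b)+Bu_{r,l,s,h,k}+c+Ed_l+w_s^{h,k}\bigr)\leq b-t\one,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:rci-LP}
\begin{aligned}
 &V_{\rci,j}^\star:=\max\ t\quad\st\quad
 b\in\mathcal B_j,\quad u_{r,h,k}\in U,\\
 &C\bigl(Av_r^j(b)+Bu_{r,h,k}+c+Ed_l+w_s^{h,k}\bigr)\leq b-t\one.
\end{aligned}
\end{equation}
The variables are $b$, $t$ and the inputs, and the constraints are imposed
for all $h,k,r,l,s$. We call $(b,t)$ \emph{feasible} if some inputs complete
it to a feasible point of the LP under consideration.

\begin{definition}[Stackelberg set game \cite{ALPZ}]
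The defender commits to $b\in\mathcal B$ and the attacker, knowing $b$,
replies with $\rho\in\mathcal R$. The guaranteed margin and the value are
\begin{equation}
 g_\nu(b):=\min_{\rho\in\mathcal R}\varepsilon_\nu(b,\rho),\qquad
 V_\nu^\star:=\max_{b\in\mathcal B}g_\nu(b).
 \label{eq:game}
\end{equation}
An \emph{equilibrium} is a pair
$(b^\star,\rho^\star)\in\mathcal B\times\mathcal R$ with
$\varepsilon_\nu(b^\star,\rho^\star)=g_\nu(b^\star)=V_\nu^\star$.
\end{definition}

\begin{theorem}[{Exact solution of the set game \cite[Thm.~3.9]{ALPZ}}]
\label{thm:main}
Let Assumption~\ref{ass:polytopes} hold, take any decomposition
\eqref{eq:Svertices}--\eqref{eq:Dvertices}, and let $\nu\in\{\cI,\rci\}$.
Then all extrema in \eqref{eq:ci-LP}--\eqref{eq:game} are attained, and
\begin{equation*}
 V_\nu^\star=\max_{j\in\mathcal J}V_{\nu,j}^\star .
\end{equation*}
The $|\mathcal J|$ LPs therefore solve the game exactly.
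\end{theorem}

\begin{proof}
Fix $j\in\mathcal J$, $b\in\mathcal B_j$ and $t\in\R$, and let
\begin{equation*}
 Q:=\{(x,z):\exists u\in U,\ C(Ax+Bu+c)+z\leq b-t\one\}.
\end{equation*}
This set is convex, being a projection of a polyhedron, and a point of $Q$
stays in $Q$ when $z$ is decreased. Moreover,
\begin{align}
 \varepsilon_\nu(b,\rho)\geq t
 &\iff S(b)\times Z_\nu(\rho)\subseteq Q,\label{eq:game-incl}\\
 (b,t)\text{ is feasible}
 &\iff \{v_r^j(b)\}_r\times Y_\nu\subseteq Q.\label{eq:LP-incl}
\end{align}
For $\cI$, these restate Definition~\ref{def:margin} and \eqref{eq:ci-LP}.
For $\rci$, note that one input satisfies the inequality defining $Q$ for a
family of loads if and only if it does so for their maximum. That maximum
is $\sigma(\rho)$ in Definition~\ref{def:margin} and, by \eqref{eq:loads},
it is $\sigma(\rho^{h,k})$ for the input $u_{r,h,k}$ in \eqref{eq:rci-LP}.

Let $m(b):=\min_{h,k}\varepsilon_\nu(b,\rho^{h,k})$. If $t\leq m(b)$, then
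$(b,t)$ is feasible by \eqref{eq:game-incl}--\eqref{eq:LP-incl}, since each
point of $Y_\nu$ lies in some $Z_\nu(\rho^{h,k})$. If $(b,t)$ is feasible,
then taking the convex hull in \eqref{eq:LP-incl} and decreasing $z$ gives
\begin{equation*}
 S(b)\times(\conv Y_\nu)^\downarrow\subseteq Q,
\end{equation*}
so $\varepsilon_\nu(b,\rho)\geq t$ for all $\rho\in\mathcal R$ by
Lemma~\ref{lem:loads} and \eqref{eq:game-incl}. Choosing $t=m(b)$ shows that
the minimum $g_\nu(b)$ exists and equals $m(b)$. Hence $(b,t)$ is feasible
if and only if $t\leq g_\nu(b)$.

The LP is thus feasible, and it is bounded because $\mathcal B_j$ and $U$
are compact. So it attains its value, and
$V_{\nu,j}^\star=\max_{b\in\mathcal B_j}g_\nu(b)$. Maximising over $j$
completes the proof.
\end{proof}

\begin{remark}[Comparison with the original proof]
Both proofs rely on the affinity of $w_s^h$ and on the vertex principle of
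\cite{GutmanCwikel1986}. In \cite{ALPZ}, inputs are interpolated twice:
first over realisations, with a different rule for each pattern
(Proposition~3.1 there), and then between optimisers of the resulting LPs,
to prove that their value is concave in $\rho$ on each region (Lemma~3.2).
The hypograph of that value is then written as linear constraints for each
pair of regions (Proposition~3.3), and these blocks are joined
(Proposition~3.5). Here the convexity of $Q$ is used once. Since $Q$ depends
on none of $\nu$, $\rho$ and $h$, there is no parametric LP to analyse and no
regional game to solve or combine.
\end{remark}

\section{Optimal parameters and computation}

The proof of the theorem is complete; this section records two by-products.

\subsection{Recovery of optimal parameters}

Take $b^\star$ from an optimiser of an LP with the largest value
$V_{\nu,j}^\star$, and let $\rho^\star$ minimise
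$\varepsilon_\nu(b^\star,\cdot)$ over the points $\rho^{h,k}$. Since
$g_\nu=m$, the pair $(b^\star,\rho^\star)$ is an equilibrium. This is the
recovery rule of \cite[Prop.~4.1]{ALPZ}.

\subsection{LPs without attacker regions}

Let $L_\nu:=\bigl(\bigcup_{\rho\in\mathcal R}Z_\nu(\rho)\bigr)^\downarrow$.
Using one realisation per facet, in the manner of \cite{Trodden2016}, we
have $z\in L_{\rci}$ if and only if there are $\rho\in\mathcal R$ and pairs
$(d^i,\delta^i)\in D\times\R^n$ with
\begin{equation}
 C_\Delta\delta^i\leq\rho,\quad z_i\leq C_i(Ed^i+\delta^i),
 \quad i=1,\ldots,p.
 \label{eq:lift}
\end{equation}
Requiring the $p$ pairs to coincide describes $L_{\cI}$. These conditions
are jointly linear, so each $L_\nu$ is a polyhedron, defined without any
validity region.

\begin{corollary}[Reduced LPs]\label{cor:reduced}
Under the hypotheses of Theorem~\ref{thm:main},
$\vtx(L_\nu)\subseteq Y_\nu$, and $V_{\nu,j}^\star$ is the value of
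\begin{equation}\label{eq:reduced-LP}
\begin{aligned}
 &\max\ t\quad\st\quad b\in\mathcal B_j,\quad u_{r,z}\in U,\\
 &C\bigl(Av_r^j(b)+Bu_{r,z}+c\bigr)+z\leq b-t\one,
\end{aligned}
\end{equation}
with constraints for all $r$ and all $z\in\vtx(L_\nu)$. This LP has no more
variables or constraints than its counterpart \eqref{eq:ci-LP} or
\eqref{eq:rci-LP}.
\end{corollary}

\begin{proof}
The set $L_\nu=L_\nu^\downarrow$ is convex and contains $Y_\nu$, so
Lemma~\ref{lem:loads} gives $L_\nu=(\conv Y_\nu)^\downarrow$. Its vertices
therefore lie in $Y_\nu$, which gives the size comparison. Its recession
cone is the nonpositive orthant, which contains no line, so also
$L_\nu=(\conv\vtx(L_\nu))^\downarrow$. As $Q$ is convex and closed under
decreasing $z$, replacing $Y_\nu$ by $\vtx(L_\nu)$ in \eqref{eq:LP-incl}
gives an equivalent inclusion, and this inclusion is the feasibility of
$(b,t)$ in \eqref{eq:reduced-LP}.
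\end{proof}

The vertices of $L_\nu$ are computed once for all defender regions. This
requires projecting \eqref{eq:lift}, which may be expensive, so we make no
claim about overall running time.

\section{Numerical illustration: loads in the frequency regulation example}

In the example of \cite[Sec.~V]{ALPZ}, $n=2$, $p=6$, $U=[-1,1]^2$ and
$D=[-1,1]$. The attack sets are the boxes
$[-\alpha_1,\alpha_1]\times[-\alpha_2,\alpha_2]$ with
$\alpha_1,\alpha_2\geq0$ and $\alpha_1+2\alpha_2\leq0.6$. The defender region
on which $S(b)$ is a hexagon is described there by three free offsets and
$31$ inequalities. With $N$ loads, \eqref{eq:reduced-LP} on this region has
$4+12N$ variables and $31+60N$ inequalities.

For controlled invariance, the attack boxes fill the rhombus
$|\delta_1|+2|\delta_2|\leq0.6$. Adding the segment $ED$ gives a polygon
with at most six vertices, so $N\leq6$. The reduced LP has at most $76$
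variables and $391$ inequalities, against $292$ and $1471$ in \cite{ALPZ}.

For the robust pattern,
$\sigma_i(\rho)=|C_iE|+|C_{i1}|\alpha_1+|C_{i2}|\alpha_2$ is affine and
nondecreasing in $(\alpha_1,\alpha_2)$. Only the allocations $(0.6,0)$ and
$(0,0.3)$ are needed, so $N\leq2$. The reduced LP has at most $28$ variables
and $151$ inequalities, against $40$ and $967$. In both cases
Corollary~\ref{cor:reduced} guarantees that the optimal value is unchanged.

\end{document}
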